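# Data Rate versus Convergence Rate for Consensus of Oscillator Networks with Unsaturated Uniform Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known data rates for the quantized consensus of oscillators are sufficient conditions, obtained for one predictor and slow convergence. This paper determines the data rate needed for any prescribed convergence rate $\gamma^t$. The agents are identical, controllable and observable single-input single-output systems with all poles on the unit circle and bounded initial states. Their fixed directed graph has a spanning tree. We consider protocols that apply an unsaturated uniform quantizer with a zero level to an output prediction error, and that satisfy rest conditions while only zeros are exchanged. Predictors, scalings and controllers are otherwise arbitrary.

In this class, the threshold number of levels is the value of a finite linear program, and it is attained by a protocol that follows the root of a chosen spanning tree. For $m$ identical pairs of poles $e^{\pm\jmath\theta}$, the least number of bits is, up to an absolute constant,
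$$2m\log_2(1/\gamma)+\tfrac12\log_2\big[1+m\gamma(1-\gamma^2)(\gamma+|\cos\theta|)\big],$$
and the best time constant with one bit (three levels) is of order $m$. For $m$ independent uniformly distributed frequencies, the best time constant with a fixed number of levels is exponential in $m$ with high probability. We find the exact exponent, which is about $0.1144$ for one bit.

## I. Introduction

Agents that communicate over digital links must reach agreement from finitely many symbols per step. A standard method, developed in [1], quantizes a prediction error with a finite uniform quantizer whose cells shrink exponentially. The parameters are chosen so that the quantizer never saturates. One bit then suffices for single integrators [1], and a finite rate suffices for general linear agents under suitable conditions [2], [3].

Explicit rates are known for several models with unmeasured states. Two bits suffice for double integrators [4], and $n$ bits for integrators of order $n$ [5]. Qiu, Xie and Hong [6] treated a real Jordan block with $m$ pairs of poles $e^{\pm\jmath\theta}$. They predict the output from its last $2m$ estimates and use about $2^m(1+|\cos\theta|)^m$ levels, that is, between $m$ and $2m$ bits according to the frequency. One-bit schemes are also known for practical consensus [7] and for noisy consensus with decaying steps [8]. For a single control loop, [9] and [10] give sufficient conditions for particular observers. On the converse side, the data rate theorem [11] requires $\gamma^{-n}$ symbols for an $n$-th order system with poles on the unit circle, wherever the poles lie.

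We ask how much of the frequency dependence in [6] remains when the quantizer is kept, the convergence rate is prescribed, and the rest of the protocol is optimized. Section II defines a class of admissible protocols that contains the protocol of [6]. They do not saturate, and they satisfy rest conditions while all symbols are zero. Within this class we prove the following.

1. There is a computable number $\Lambda(\gamma)$ such that an odd number of levels suffices for the rate $\gamma^t$ if it exceeds $\Lambda(\gamma)$, and fails if it is below $\Lambda(\gamma)$. This holds on every directed graph with a spanning tree.
2. For the agents of [6], we determine $\Lambda(\gamma)$ up to an absolute factor, uniformly in $m,\theta,\gamma$. For $\gamma\ge1/2$ the frequency changes the data rate by a bounded number of bits. With one bit, the best time constant is of order $m$.
3. For $m$ independent uniform frequencies, the best time constant with one bit is $e^{(0.1144\ldots+o(1))m}$ with high probability.

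The systems in the last two statements have the same order and the same entropy. Thus repeating a frequency is cheap, while having many different frequencies is typically very expensive.

Several tools come from elsewhere. The $\ell^1$ criterion against saturation and the use of sparse filters are familiar in Sigma-Delta modulation [12], [13]. The number $\gamma^n\Lambda(\gamma)$ turns out to be the functional that Gluskin, Meyer and Pajor [15] introduced for Schäffer's matrix inequality [14], whose asymptotic constant is found in [18]. Szehr and Zarouf [16] proved its square-root growth for one fixed multiple zero, and [17] treats powers of a fixed finite Blaschke product. We use the pairing argument of [16], but need matching bounds that stay uniform as the zeros approach each other, the origin or the circle.

For random frequencies, the lower bound uses power sums, as in Bourgain's argument in [15]. The sharp threshold is an analogue of the theorem of Dyer, Füredi and McDiarmid [20] on convex hulls of independent points. Here all the points lie on one orbit and are dependent.

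Section II formulates the problem. Section III establishes the threshold, and Section IV evaluates it for oscillators. Section V solves the example of [6] exactly, and Section VI concludes. The lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the infinity-norm of vectors and matrices, and $\jmath=\sqrt{-1}$. For a function $F$ on the unit circle, $\|F\|_\infty$ is its supremum and $\|F\|_W$ is the sum of the moduli of its Fourier coefficients. Thus $\|FG\|_W\le\|F\|_W\|G\|_W$. "With high probability" means with probability tending to one as $m\to\infty$.

## II. Problem Formulation

There are $N\ge2$ agents
$$x^i(t+1)=Ax^i(t)+bu_i(t),\qquad y_i(t)=cx^i(t),\tag{1}$$
with $x^i(t)\in\mathbb R^n$ and scalar inputs and outputs.

**Assumption 2.1.** The triple $(A,b,c)$ is controllable and observable. The eigenvalues $\zeta_1,\dots,\zeta_n$ of $A$, listed with multiplicity, have modulus one.

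**Assumption 2.2.** The communication graph is fixed and has a directed spanning tree. The initial states are arbitrary subject to $\|x^i(0)\|\le C^*$, where $C^*>0$ is known.

The system of [6] satisfies Assumption 2.1 with characteristic polynomial $(z^2-2z\cos\theta+1)^m$, $\sin\theta\neq0$.

Let $M\ge1$, and let $q$ round to a nearest point of $\{-M,\dots,M\}$. Then $|q(d)-d|\le\frac12$ whenever $|d|\le M+\frac12$. As in [6], zero is conveyed by silence, so these $2M+1$ levels count as $\lceil\log_2 2M\rceil$ bits.

At time $t$, agent $i$ sends its out-neighbors the symbol
$$s_i(t)=q(d_i(t)),\qquad d_i(t)=\frac{y_i(t)-\tilde y_i(t)}{p_i(t)}.\tag{2}$$
The prediction $\tilde y_i(t)$ and the scale $p_i(t)>0$ are arbitrary functions of $t$ and of the symbols that the agent sent or received before $t$. The input $u_i(t)$ is an arbitrary function of $t$, of those symbols up to time $t$, and of the agent's own outputs up to time $t$.

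Call an agent *silent* as long as it has sent and received only zeros. A protocol is *admissible* if the following hold.

- **(P1)** $|d_i(t)|\le M+\frac12$ for all $i$, all $t$ and all allowed initial states.
- **(P2)** A silent agent predicts zero. If all its outputs have also been zero, its input is zero.
- **(P3)** Some fixed agent applies zero input as long as it is silent.

**Remark 2.1.** Every linear protocol with zero initial memory satisfies (P2). Condition (P3) excludes the trivial solution in which each agent steers itself to the origin. The protocol of [6] satisfies (P3) for every agent.

A protocol achieves *consensus at rate* $\gamma\in(0,1)$ if there is a constant $C$ such that
$$\|x^i(t)-x^j(t)\|\le C\gamma^t\tag{3}$$
for all $i,j,t$ and all allowed initial states. Writing $\gamma=e^{-1/T}$, we call $T$ the time constant. Let $T_M$ be the infimum of the time constants achieved by admissible protocols with $2M+1$ levels.

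## III. General Critical Case

### A. Encoding-decoding scheme and distributed control law

Let $\mathcal F$ be the space of time-reversed free outputs $f(k)=cA^{-k}\eta$, $\eta\in\mathbb R^n$. The spectrum is closed under inversion. By observability, $\mathcal F$ therefore consists of the real sequences in the span of $k^l\zeta^k$, where $\zeta$ is an eigenvalue and $l$ is less than its multiplicity. Define
$$\|f\|_\gamma=\sup_{k\ge1}\gamma^k|f(k)|,\qquad \Lambda(\gamma)=\max\{|f(0)|:\ f\in\mathcal F,\ \|f\|_\gamma\le1\}.\tag{4}$$

Call a real power series $P$ *feasible* if $\|P\|_W<\infty$, $P(0)=1$, and $P$ vanishes at $\gamma\zeta_1,\dots,\gamma\zeta_n$ with multiplicity. The next lemma collects essentially classical facts [14], [15], [19].

**Lemma 3.1.**

1. $\Lambda(\gamma)$ is the minimum of $\|P-1\|_W$ over feasible $P$. It is the value of a finite linear program, and is attained by a polynomial with at most $n$ nonconstant terms.
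2. $\Lambda$ is strictly decreasing and right-continuous on $(0,1)$.
3. $\gamma^{-n}\le\Lambda(\gamma)\le\sqrt{en}\,\gamma^{-n}$.

Write a minimizer as $P(z)=1-\sum_{k=1}^{\ell}h_k\gamma^{-k}z^k$, with $\ell\ge n$. Then
$$c=\sum_{k=1}^\ell h_kcA^{-k},\qquad \sum_{k=1}^\ell|h_k|\gamma^{-k}=\Lambda(\gamma).\tag{5}$$
The encoder of agent $i$ and its decoders use $p_i(t)=p_{i0}\gamma^t$ and
$$\tilde y_i(t)=\begin{cases}0,&t<\ell,\\ \sum_{k=1}^\ell h_k\hat y_i(t-k),&t\ge\ell,\end{cases}\qquad \hat y_i(t)=\tilde y_i(t)+p_i(t)s_i(t).\tag{6}$$
As in [6], at most $n$ past estimates enter the prediction. They need no longer be consecutive.

Let $Y_i(t)=[y_i(t-n+1),\dots,y_i(t)]^T$, and define $\hat Y_i(t)$ likewise. Observability gives a matrix $S$ and vectors $\tilde b_j$ with
$$x^i(t)=SY_i(t)+\sum_{j=1}^{n-1}\tilde b_ju_i(t-j),\qquad t\ge n-1.\tag{7}$$
Each agent can therefore compute its own state.

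Fix a spanning tree and a row $K$ for which $A-bK$ is nilpotent. The root never applies an input. An agent $i$ with parent $v$ applies
$$u_i(t)=\begin{cases}0,&t<\ell,\\ K\big[S\hat Y_v(t)-x^i(t)\big],&t\ge\ell.\end{cases}\tag{8}$$

### B. Consensus analysis and data rate

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and let $0<\gamma<1$.

1. If $2M+1>\Lambda(\gamma)$, the constants $p_{i0}$ can be chosen so that (6), (8) is admissible and achieves consensus at rate $\gamma$.
2. If an admissible protocol achieves consensus at rate $\gamma$, then $2M+1\ge\Lambda(\gamma)$.

*Proof.* **1) Sufficiency.** Conditions (P2) and (P3) hold by construction. By (1) and (5),
$$y_i(t)-\sum_{k=1}^\ell h_ky_i(t-k)=\sum_{j=1}^\ell\beta_ju_i(t-j),\qquad t\ge\ell,$$
where $\beta_j=\sum_{k\ge j}h_kcA^{j-1-k}b$.

Suppose that $|u_i(t)|\le U_i\gamma^t$ for all allowed initial states, with $U_i$ independent of $p_{i0}$. Choose
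$$p_{i0}\ge\max\Big\{C^*\max_{t<\ell}\gamma^{-t}\|cA^t\|,\ \frac{2U_i\sum_j|\beta_j|\gamma^{-j}}{2M+1-\Lambda(\gamma)}\Big\}.$$
Then $|d_i(t)|\le1$ for $t<\ell$. If $t\ge\ell$ and there has been no saturation before $t$, then $|\hat y_i(\tau)-y_i(\tau)|\le p_i(\tau)/2$ for $\tau<t$. Hence
$$|d_i(t)|\le\frac12\sum_k|h_k|\gamma^{-k}+\frac{U_i}{p_{i0}}\sum_j|\beta_j|\gamma^{-j}\le M+\frac12 .$$
By induction on $t$, agent $i$ never saturates. It follows from (7) that $\epsilon_i(t):=S\hat Y_i(t)-x^i(t)=O(\gamma^t)$, uniformly in the initial states.

We now obtain the bounds $U_i$ by descending the tree. At the root, $U_i=0$. Suppose that the parent $v$ of $i$ has been treated, and put $\delta=x^i-x^v$. For $t\ge\ell$ we have $u_i=K(\epsilon_v-\delta)$ and
$$\delta(t+1)=(A-bK)\delta(t)+bK\epsilon_v(t)-bu_v(t).$$
Since $A-bK$ is nilpotent, $\delta(t)$ and $u_i(t)$ are $O(\gamma^t)$, with constants independent of the initial states and of $p_{i0}$. This proves (P1) and (3).

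**2) Necessity: silent trajectories.** Let $a$ be the agent in (P3), and let $p(t)$ be its scale when all earlier symbols are zero. Start agent $a$ at $\xi$ and all other agents at zero. Suppose that
$$|cA^\tau\xi|<p(\tau)/2,\qquad 0\le\tau<t.\tag{9}$$
By induction, using (P2) and (P3), all symbols and inputs before time $t$ vanish. Consequently
$$x^a(t)=A^t\xi,\qquad x^i(t)=0\ \ (i\ne a),\qquad d_a(t)=cA^t\xi/p(t).\tag{10}$$

**3) Necessity: the scale must decay.** Fix $\gamma_1\in(\gamma,1)$ and put $r(t)=p(t)\gamma_1^{-t}$. We claim that $\inf_t r(t)=0$.

Take a nonzero $\xi_0$ in the span of the real and imaginary parts of an eigenvector of $A$. Then $\|A^\tau\xi_0\|$ is bounded above and away from zero. If $\inf r>0$, there is an $\varepsilon>0$ such that, for every $t$, the state $\xi=\varepsilon\gamma_1^t\xi_0$ is allowed and satisfies (9). By (10), the disagreement at time $t$ is at least a fixed positive multiple of $\gamma_1^t$. This contradicts (3).

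**4) Necessity: counting levels.** Since $r$ is positive with infimum zero, infinitely many $t$ satisfy $r(t)=\min_{\tau\le t}r(\tau)$. Take such a $t$, take $f(k)=cA^{-k}\eta$ with $\|f\|_{\gamma_1}<1$, and set $\xi=\frac12p(t)A^{-t}\eta$.

We have $p(t)\le r(0)\gamma_1^t$, and $\|A^{-t}\|$ grows at most polynomially. So $\xi$ is allowed when $t$ is large. For $\tau<t$,
$$|cA^\tau\xi|=\tfrac12p(t)|f(t-\tau)|<\tfrac12r(t)\gamma_1^\tau\le\tfrac12p(\tau).$$
Thus (10) gives $d_a(t)=f(0)/2$, and (P1) gives $|f(0)|\le2M+1$. Therefore $\Lambda(\gamma_1)\le 2M+1$. Let $\gamma_1\downarrow\gamma$ and use Lemma 3.1. ∎

**Remark 3.1.** Within the admissible class, nonlinear prediction and adaptive scaling do not lower the threshold. In [6] the inputs are made negligible by small gains, which slows convergence. Here they are made negligible by letting the scales grow along the tree. The price is that the limit is the root's free trajectory, and that the constant in (3) depends on the depth of the tree.

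**Theorem 3.2.** Under Assumptions 2.1 and 2.2, for every $M\ge1$,
$$\frac n{\ln(2M+1)}\le T_M\le4^n .$$

*Proof.* The lower bound follows from Theorem 3.1 and $\Lambda(\gamma)\ge\gamma^{-n}$.

For the upper bound we take powers, as in [21]. The products of $n$ elements of $\mathcal F$ span a shift-invariant space of dimension $n'\le\binom{2n-1}{n}\le4^{n-1}$. Its elements are combinations of sequences $k^l\zeta^k$ with $|\zeta|=1$. By the Cayley–Hamilton theorem, they satisfy a common real recurrence of order $n'$ with all roots on the unit circle.

Apply part 3 of Lemma 3.1 to this recurrence at rate $\gamma^n$. For $f\in\mathcal F$,
$$|f(0)|^n\le\sqrt{en'}\,\gamma^{-nn'}\|f^n\|_{\gamma^n}\le\big(2\gamma^{-n'}\|f\|_\gamma\big)^n .$$
For $T=4^n$ this gives $\Lambda(\gamma)\le2e^{1/4}<3$. ∎

## IV. Oscillator Cases

We now show that both linear and exponential growth occur in Theorem 3.2.

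### A. Lemmas

The first two lemmas concern the characteristic polynomial
$$(z^2-2z\cos\theta+1)^m,\qquad\sin\theta\ne0.\tag{11}$$
Put
$$\nu=m\gamma(1-\gamma^2)(\gamma+|\cos\theta|).$$

**Lemma 4.1.** For (11), all $m\ge1$ and all $0<\gamma<1$,
$$2^{-15}\le\frac{\Lambda(\gamma)}{\gamma^{-2m}\sqrt{1+\nu}}\le2^7 .$$

**Lemma 4.2.** For (11), $\Lambda(e^{-1/T})<3$ when $T=10^5m$.

These constants have not been optimized. The third lemma concerns
$$\prod_{j=1}^m(z^2-2z\cos\theta_j+1),\qquad\theta_1,\dots,\theta_m\text{ independent and uniform on }[0,2\pi).\tag{12}$$
Define
$$\kappa(\lambda)=\ln\Big(\frac1{2\pi}\int_0^{2\pi}e^{\lambda\cos\varphi}d\varphi\Big),\qquad I(\mu)=\sup_{\lambda}\,[\lambda\mu-\kappa(\lambda)].$$
The function $I$ is the Cramér rate function of the cosine of a uniform angle. It is positive and continuous on $(0,1)$.

**Lemma 4.3.** For (12), fix $\mu\in(0,1)$ and $\alpha>0$, and let $\gamma=e^{-1/T}$ with $T=e^{\alpha m}$.

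1. If $\alpha<I(\mu)$, then $\Lambda(\gamma)\ge1/\mu$ with high probability.
2. If $\alpha>I(\mu)$, then $\Lambda(\gamma)\le(1+o(1))/\mu$ with high probability.

### B. Convergence rate and data rate

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold with characteristic polynomial (11). The least number of bits with which an admissible protocol achieves consensus at rate $\gamma$ is
$$2m\log_2\frac1\gamma+\frac12\log_2\big[1+m\gamma(1-\gamma^2)(\gamma+|\cos\theta|)\big]+O(1),\tag{13}$$
where $O(1)$ is bounded by an absolute constant. With one bit,
$$\frac{2m}{\ln3}\le T_1\le10^5m .$$

*Proof.* By Theorem 3.1 and $\Lambda>1$, the least possible $M$ satisfies $\max\{2,\Lambda-1\}\le2M\le\Lambda+1$. The number of bits is therefore $\log_2\Lambda+O(1)$, and Lemma 4.1 gives (13). The bounds on $T_1$ follow from Theorem 3.2, Lemma 4.2 and Theorem 3.1. ∎

**Remark 4.1.** The predictor of [6] corresponds to $P(z)=(1-2z\cos\theta/\gamma+z^2/\gamma^2)^m$, for which
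$$\|P\|_W=\gamma^{-2m}(1+2\gamma|\cos\theta|+\gamma^2)^m .$$
Letting $\gamma\to1$ recovers the count in [6]. For fixed $\gamma$, this exceeds the entropy term by a number of bits linear in $m$. The optimal excess is $\frac12\log_2m+O(1)$. For $\gamma\ge\frac12$, changing $\theta$ changes $\nu$ by a factor of at most three.

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold with the random characteristic polynomial (12). For every fixed $M\ge1$,
$$\frac1m\ln T_M\longrightarrow I\Big(\frac1{2M+1}\Big)\quad\text{in probability as }m\to\infty .$$
For one bit the limit is $I(1/3)\approx0.1144$.

*Proof.* Put $\mu_0=1/(2M+1)$. If $0<\alpha<I(\mu_0)$, choose $\mu<\mu_0$ with $\alpha<I(\mu)$. With high probability, Lemma 4.3 gives $\Lambda>2M+1$ at $T=e^{\alpha m}$. By Theorem 3.1 and the monotonicity of $\Lambda$, we get $T_M\ge e^{\alpha m}$.

If $\alpha>I(\mu_0)$, choose $\mu>\mu_0$ with $\alpha>I(\mu)$. With high probability $\Lambda<2M+1$ at $T=e^{\alpha m}$, so $T_M\le e^{\alpha m}$. ∎

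**Remark 4.2.** The lower bound holds on every graph, including the complete graph, and with unlimited memory. It is a limitation of admissible protocols. On a single link, unrestricted coders attain time constants of order $m$ [11].

## V. Numerical Example

The example in [6] has $m=2$ and $\theta=\pi/3$. It uses three bits and an average-preserving protocol with $\gamma=0.9975$, so $T\approx400$. We compute $T_1$ exactly for these agents.

Let $g\approx1.3841$ be the real root of $g^5+5g=12$, and put $\gamma_*=g^{-1/3}\approx0.8973$.

For $f\in\mathcal F$, the sequence $(-1)^jf(3j)$ is affine in $j$. Hence the predictor
$$\tilde y_i(t)=-\tfrac54\hat y_i(t-3)+\tfrac14\hat y_i(t-15)$$
is exact on free outputs, and $\Lambda(\gamma_*)\le\frac54g+\frac14g^5=3$.

For the reverse inequality, let $L(j)=3-(3-g)j$. Define $\omega(0)=1$, $\omega(1)=0.4$, $\omega(2)=-0.6$ and $\omega(k+3)=-\omega(k)$. Since $\omega(k+2)=\omega(k+1)-\omega(k)$, the sequence $f(k)=L(k/3)\omega(k)$ belongs to $\mathcal F$, and $f(0)=3$. We check that $|f(k)|\le g^{k/3}$ for $k\ge1$.

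- For integers $j\ge1$ we have $L(j)\le g\le g^j$. The convex function $g^j+L(j)$ vanishes at $j=5$ and is positive at $j=4,6$. Hence $|L(j)|\le g^j$, which settles $k=3j$.
- For the other $k>3$, convexity of $|L|$ gives $|f(k)|\le0.6\,g^{k/3+1}<g^{k/3}$.
- Finally, $|f(1)|<0.99<g^{1/3}$ and $|f(2)|<1.16<g^{2/3}$.

Thus $\Lambda(\gamma_*)=3$. Admissible one-bit protocols achieve every rate $\gamma>\gamma_*$ and no rate $\gamma<\gamma_*$, so
$$T_1=3/\ln g\approx9.23 .$$
The entropy bound alone gives $4/\ln3\approx3.64$.

## VI. Concluding Remarks

For admissible protocols, the trade-off between data rate and convergence rate is governed by the function $\Lambda$. One bit gives a time constant linear in the order for a repeated frequency, and exponential in the order for typical distinct frequencies.

The converse uses the zero level of the quantizer and the absence of saturation, and makes no claim about other coders. It does cover admissible protocols that preserve the average. The matching protocol follows a root, so the exact threshold for average consensus is not determined here.

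## Appendix

### Proof of Lemma 3.1

1) The rows $v_k=\gamma^kcA^{-k}$, $k\ge1$, span the row space and tend to zero. Therefore $\mathcal C=\operatorname{conv}\{\pm v_k\}$ is a polytope with the origin in its interior, and only finitely many constraints in (4) matter. Linear programming duality gives
$$\Lambda(\gamma)=\min\{\lambda>0:c\in\lambda\mathcal C\}.$$
The point $c/\Lambda$ lies in a facet. By Carathéodory's theorem, $c=\sum g_kv_k$ with at most $n$ nonzero terms and $\sum|g_k|\le\Lambda$.

Conversely, any summable representation $c=\sum g_kv_k$ gives $|f(0)|\le\|f\|_\gamma\sum|g_k|$ on $\mathcal F$. Testing on the sequences $k^l\zeta^k$ shows that $c=\sum g_kv_k$ holds exactly when $1-\sum g_kz^k$ is feasible.

2) For $\gamma_1>\gamma$ we have $\|f\|_{\gamma_1}\ge(\gamma_1/\gamma)\|f\|_\gamma$, so $\Lambda$ is strictly decreasing. Each $f$ grows at most polynomially, so $\|f\|_{\gamma_1}\to\|f\|_\gamma$ as $\gamma_1\downarrow\gamma$. Applying this to a maximizer in (4) gives right-continuity.

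3) Let $P=1-G$ be a minimizer. Then $|G(z)|\le\Lambda|z|$ on the unit disc and $G(\gamma\zeta_1)=1$, so $\Lambda>1$. The function
$$\frac{1/\Lambda-G/\Lambda}{1-G/\Lambda^2}$$
is bounded by one on the disc, equals $1/\Lambda$ at zero, and has at least $n$ zeros of modulus $\gamma$. Jensen's inequality gives $1/\Lambda\le\gamma^n$.

For the upper bound we follow [19], [16]. For $0<\rho<1$, the function
$$P_\rho(z)=\prod_{j=1}^n\frac{1-\zeta_jz/\gamma}{1-\rho^2\gamma\zeta_jz}$$
is feasible, is analytic on $|z|\le1/\rho$, and has modulus $(\rho\gamma)^{-n}$ on $|z|=1/\rho$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\|P_\rho-1\|_W^2\le\frac{\rho^2}{1-\rho^2}\big[(\rho\gamma)^{-2n}-1\big].\tag{14}$$
Take $\rho^2=n/(n+1)$. We note that (14) also holds for $\gamma=1$. ∎

### Proof of Lemma 4.1

**1) Preparation.** Put $w_r(z)=1-2rz\cos\theta+r^2z^2$, $w=w_\gamma$, and
$$B(z)=\frac{z^2-2\gamma z\cos\theta+\gamma^2}{w(z)} .$$
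This is the Blaschke product with zeros $\gamma e^{\pm\jmath\theta}$, and $B(0)=\gamma^2$. Write $B(e^{\jmath\varphi})=e^{\jmath\Phi(\varphi)}$. Primes denote derivatives in $\varphi$. On the circle, $|w|\le4$ and $|w'|\le4$.

With $X=\cos\varphi$ and $\sigma=1+\gamma^2$, set
$$V=\sigma-2\gamma X\cos\theta,\qquad D=|w|^2=\sigma^2-4\gamma\sigma X\cos\theta+4\gamma^2(X^2-\sin^2\theta).$$
The derivative $\Phi'$ is the sum of the Poisson kernels of the two zeros. This gives
$$\Phi'=\frac{2(1-\gamma^2)V}{D},\qquad \Phi''=\frac{2(1-\gamma^2)U\sin\varphi}{D^2},\tag{15}$$
where
$$U=8\gamma^2\sigma X-2\gamma\cos\theta\,(\sigma^2+4\gamma^2\sin^2\theta+4\gamma^2X^2).$$

We use the Carlson-type inequality
$$\|F\|_W^2\le(1+\pi)\big(\lambda\|F\|_\infty^2+\lambda^{-1}\|F'\|_\infty^2\big),\qquad\lambda\ge1.\tag{16}$$
It follows from Cauchy–Schwarz, Parseval and $\sum_{k\in\mathbb Z}(\lambda^2+k^2)^{-1}\le(1+\pi)/\lambda$.

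**2) Upper bound.** The function $\gamma^{-2m}B^mw^2$ is feasible. Let $k$ be an integer nearest to $2m(1-\gamma^2)$, and put $F=e^{-\jmath k\varphi}B^mw^2$. Since
$$V-D=-\sigma\gamma^2+2\gamma(2\sigma-1)X\cos\theta+4\gamma^2(\sin^2\theta-X^2),$$
we have $|V-D|\le6\gamma(\gamma+|\cos\theta|)$. By (15), $|m\Phi'-k|D\le12\nu+8$. Hence $|F|\le16$ and
$$|F'|\le|m\Phi'-k|D+2|w||w'|\le40(1+\nu).$$
Taking $\lambda=2(1+\nu)$ in (16) gives $\|B^mw^2\|_W=\|F\|_W\le74\sqrt{1+\nu}$.

**3) A multiplier for the lower bound.** The function $R=m\Phi''D^2$ is a real trigonometric polynomial of degree $d\in\{2,3\}$. Choose $\varphi\in\{\pi/4,3\pi/4\}$ with $X\cos\theta\le0$. The two terms of $U$ then do not cancel, so $|U|\ge2\gamma(\gamma+|\cos\theta|)$. Therefore $\|R\|_\infty\ge2\nu$.

Factor $|R|=R_0\prod_{j=1}^{2d}|z-z_j|$ for $z=e^{\jmath\varphi}$, with all $z_j\ne0$. Put
$$\omega_j=\frac{z_j}{|z_j|},\qquad\psi(z)=\prod_{j=1}^{2d}\frac{1-\bar\omega_jz}2 .$$
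For $|z|=1$,
$$|z-z_j|^2=(1-|z_j|)^2+|z_j||z-\omega_j|^2\ge\tfrac14(1+|z_j|)^2|z-\omega_j|^2 .$$
Since $\|R\|_\infty\le R_0\prod(1+|z_j|)$, we get $|R|\ge\|R\|_\infty|\psi|$. Together with $D\le16$, this yields
$$|m\Phi''|\ge\nu|\psi|/128,\qquad\psi(0)\ge1/64 .\tag{17}$$

On the circle, $\psi$ equals a unimodular constant times $e^{\jmath d\varphi}\Psi(\varphi)$. Here $\Psi$ is a real trigonometric polynomial of degree $d$, with $|\Psi|\le1$. Write
$$\Psi=\int_0^1\big(\mathbf 1_{\{\Psi>s\}}-\mathbf 1_{\{\Psi<-s\}}\big)\,ds .$$
For each $s$, the two sets together consist of at most six arcs.

Van der Corput's lemma [22, Ch. VIII] states that if $H$ is real and smooth and $|H''|\ge\lambda>0$ on an interval, then the integral of $e^{\jmath H}$ over that interval has modulus at most $8\lambda^{-1/2}$. Applying it on each arc and using (17), we obtain for every integer $k$
$$\Big|\frac1{2\pi}\int_0^{2\pi}e^{\jmath(k\varphi-m\Phi)}\psi\,d\varphi\Big|\le\frac{48}{2\pi}\int_0^1\sqrt{\frac{128}{\nu s}}\,ds\le\frac{173}{\sqrt\nu}.\tag{18}$$

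**4) Lower bound.** Let $P$ be a minimizing polynomial. Then $P\psi/B^m$ is analytic on the closed disc. Its value at zero is its mean over the circle. Expanding $P$ and using (17) and (18),
$$\frac{\gamma^{-2m}}{64}\le\frac{173}{\sqrt\nu}\|P\|_W=\frac{173(1+\Lambda)}{\sqrt\nu}\le\frac{346\,\Lambda}{\sqrt\nu}.$$
Thus $\sqrt\nu\le22144\,\gamma^{2m}\Lambda$. Lemma 3.1 also gives $1\le\gamma^{2m}\Lambda$. Hence $\sqrt{1+\nu}\le2^{15}\gamma^{2m}\Lambda$. ∎

### Proof of Lemma 4.2

Keep the preceding notation, and put $\tau=2m/T=2\cdot10^{-5}$. Then $\gamma^{-2m}=e^\tau$ and $m(1-\gamma^2)\le\tau$. We use the feasible function
$$P=e^\tau B^mw^2/w_{3/4}^2 .$$

Since $(B-1)w=(1-\gamma^2)(z^2-1)$, we have $|B^m-1||w|\le2\tau$ on the circle. Also $V\le4$. By (15), the function $E=(B^m-1)w^2$ therefore satisfies
$$|E|\le8\tau,\qquad|E'|\le m\Phi'D+2|w'||w||B^m-1|\le24\tau .$$
Inequality (16) with $\lambda=1$ gives $\|E\|_W\le52\tau$.

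The $k$-th coefficient of $w_1^2$ has modulus at most $\binom4k$. Hence $\|w_1^2\|_W\le16$ and $\|w^2-w_1^2\|_W\le32(1-\gamma)\le16\tau$. It follows that
$$\|e^\tau B^mw^2-w_1^2\|_W\le68\tau e^\tau+16(e^\tau-1)\le85\tau .$$

Next, $\|1/w_{3/4}^2\|_W\le4^4$. Inequality (14) with $n=4$, $\gamma=1$ and $\rho^2=3/4$ gives $\|w_1^2/w_{3/4}^2-1\|_W<2.55$. Therefore
$$\|P-1\|_W<2.55+256\cdot85\,\tau<3 .\qquad∎$$

### Proof of Lemma 4.3

**1) Lower bound.** Take $f(k)=\sum_j\cos k\theta_j$, so that $f(0)=m$. For $k\ge T\ln(1/\mu)$ we always have $\gamma^k|f(k)|\le\mu m$.

For each $k\ge1$, the angles $k\theta_j$ are independent and uniform modulo $2\pi$. Chernoff's bound gives
$$\Pr\{|f(k)|>\mu m\}\le2e^{-mI(\mu)} .$$
Hence $\|f\|_\gamma\le\mu m$, except with probability at most $2\ln(1/\mu)e^{-m(I(\mu)-\alpha)}\to0$.

**2) Upper bound: weights.** Let $\lambda>0$ solve $\kappa'(\lambda)=\mu$. On the $m$-torus with normalized measure, put
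$$Z(\vartheta)=\exp\Big(\lambda\sum_j\cos\vartheta_j-m\kappa(\lambda)\Big).$$
Then $\int Z=1$ and $\int Ze^{\jmath\vartheta_j}=\mu$ for every $j$.

Fix $I(\mu)<\alpha_1<\alpha_2<\alpha$, and let $\tilde Z=\min\{Z,e^{\alpha_1m}\}$. Under the density $Z$, the variable $\ln Z$ is a sum of $m$ independent bounded variables, each with mean $I(\mu)$. By Hoeffding's inequality, $\int(Z-\tilde Z)$ is exponentially small in $m$.

Let $J=\lceil e^{\alpha_2m}\rceil$, and let $\mathcal P$ be the set of primes in $(J,2J]$. By the prime number theorem, $|\mathcal P|\ge J/(2\ln J)$ for large $m$.

**3) Upper bound: concentration along the orbit.** Put $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$. Let $F$ be one of the $m+1$ functions $\tilde Z$ and $\tilde Ze^{\jmath\vartheta_j}$, and define
$$\bar F=\frac1{|\mathcal P|}\sum_{k\in\mathcal P}F(k\boldsymbol\theta).$$
Each $k\boldsymbol\theta$ is uniform on the torus. Thus $\mathbb E\bar F=\int F$ and $\mathbb E|F(k\boldsymbol\theta)|^2\le e^{\alpha_1m}$.

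Let $k\ne l$ belong to $\mathcal P$. For $a\in(\mathbb Z/l\mathbb Z)^m$, replacing $\boldsymbol\theta$ by $\boldsymbol\theta+2\pi a/l$ preserves its law and fixes $l\boldsymbol\theta$. Average over $a$. Since $k$ is invertible modulo $l$,
$$\mathbb E\big[F(k\boldsymbol\theta)F(l\boldsymbol\theta)^*\big]=\mathbb E\Big[F(l\boldsymbol\theta)^*\ l^{-m}\sum_aF(k\boldsymbol\theta+2\pi a/l)\Big],\tag{19}$$
where $^*$ denotes complex conjugation.

The inner average is a Riemann sum over cubes of side $2\pi/l$. The function $\ln\tilde Z$ is $\lambda m$-Lipschitz for the infinity-norm. For $\vartheta,\vartheta'$ in one cube, therefore,
$$|F(\vartheta')-F(\vartheta)|\le\varepsilon_m\tilde Z(\vartheta),\qquad\varepsilon_m=e^{2\pi\lambda m/J}-1+2\pi/J .$$
Integrating in $\vartheta$ shows that the Riemann sum is within $\varepsilon_m$ of $\int F$. Since $\int|F|\le1$, the quantity (19) is within $\varepsilon_m$ of $|\int F|^2$. Consequently
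$$\mathbb E\Big|\bar F-\int F\Big|^2\le\frac{e^{\alpha_1m}}{|\mathcal P|}+\varepsilon_m,$$
which is exponentially small.

Put $W_k=\tilde Z(k\boldsymbol\theta)/|\mathcal P|\ge0$. By Chebyshev's inequality and a union bound, with high probability
$$\sum_{k\in\mathcal P}W_k\le1+\frac2{m^2},\qquad\Big|\sum_{k\in\mathcal P}W_ke^{\jmath k\theta_j}-\mu\Big|\le\frac2{m^2}\quad(1\le j\le m).\tag{20}$$

**4) Upper bound: conclusion.** Except with probability $O(1/m)$, the $2m$ poles are at mutual distances at least $m^{-3}$. Assume this and (20).

Take $f(k)=\operatorname{Re}\sum_ja_je^{\jmath k\theta_j}$ with $\|f\|_\gamma\le1$, and let $a_{\max}=\max_j|a_j|$. For $1\le k\le2J$ we have $|f(k)|\le\Gamma:=e^{2J/T}$, and $\Gamma\to1$.

Choose $j$ with $|a_j|=a_{\max}$, and average $f(k)e^{-\jmath k\theta_j}$ over $1\le k\le2J$. The main term is $a_j/2$. Each of the other $2m-1$ terms is a geometric average of modulus at most $a_{\max}m^3/(2J)$. Hence
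$$a_{\max}/2\le\Gamma+a_{\max}m^4/J,$$
so $a_{\max}\le3\Gamma$ for large $m$. Finally, (20) gives
$$\mu|f(0)|\le\Big|\sum_{k\in\mathcal P}W_kf(k)\Big|+\frac{2a_{\max}}m\le\Big(1+\frac8m\Big)\Gamma .$$
Thus $\Lambda(\gamma)\le(1+o(1))/\mu$. ∎
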